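\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\oo}{\operatorname{o}}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\ha}{\widehat{a}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
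\newcommand{\distre}{\stackrel{\mathcal{D}}{=}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
 {\bfseries\Large Frequency switching and loss of periodicity}\\[2mm]
 {\bfseries\Large for a stochastic differential equation}\\[2mm]
 {\bfseries\Large with uniformly distributed time delay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The solutions of
\[
 \dd X(t)=a\int_{-1}^0X(t+u)\,\dd u\,\dd t+\dd W(t),\qquad t\geq0,
\]
oscillate with exponentially growing amplitude when $a<-\frac{\pi^2}{2}$.
We show that their frequency jumps at an explicit sequence of points
$a_k\downarrow-\infty$. At each $a_k$ two frequencies coexist, and the
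Gelfond--Schneider theorem is used to prove that they are incommensurable.
Consequently, periodic local asymptotic mixed normality, previously stated for
all $a<-\frac{\pi^2}{2}$, fails exactly at the points $a_k$, whatever scaling
and period are used. Incommensurability is proved for all step kernels on a
regular grid with algebraic heights. If $v_0(a)$ is the growth rate, then the
$a_k$ are the only explosive parameters at which the mean squared error of the
maximum likelihood estimator is $\OO(\ee^{-2v_0(a)T})$. At all other
$a<-\frac{9\pi^2}{2}$ this error is asymptotic to $T\ee^{-2v_0(a)T}$ times an
explicit constant, which contains the spectral gap as a factor.
\end{abstract}

\section{Introduction}

Let $(W(t))_{t\in\RR_+}$ be a standard Wiener process with natural filtration
$(\cF_t)_{t\in\RR_+}$. For $a\in\RR$, we study the stochastic delay
differential equation
\begin{equation}\label{SDDE}
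 \begin{cases}
  \dd X(t)=aY(t)\,\dd t+\dd W(t), & t\in\RR_+,\\
  X(t)=X_0(t), & t\in[-N,0],
 \end{cases}
 \qquad Y(t):=\int_{-N}^0X(t+u)\rho(u)\,\dd u .
\end{equation}
Here $N\in\NN=\{1,2,\dots\}$, and $X_0$ is a deterministic continuous function.
The kernel $\rho$ equals $\rho_j$ on $(-j-1,-j]$, where the real \emph{heights}
$\rho_0,\dots,\rho_{N-1}$ are not all zero. Our main concern is the
\emph{uniform kernel}, given by $N=1$ and $\rho_0=1$, which was treated by
Benke and Pap \cite{BP1}.

The characteristic function of \eqref{SDDE} is
$h_a(\lambda):=\lambda-a\int_{-N}^0\ee^{\lambda u}\rho(u)\,\dd u$. Its zero set
$\Lambda_a$ is symmetric about the real axis and meets every right half-plane
in a finite set. The nonzero elements of $\Lambda_a$ are the nonzero solutions
of
\begin{equation}\label{char}
 \lambda^2=aP(\ee^{-\lambda}),\qquad P(w):=(1-w)\sum_{j=0}^{N-1}\rho_jw^j .
\end{equation}
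Let $v_0(a)$ be the largest of the real parts of the roots, and let $v_1(a)$ be
the next largest value. Roots with real part $v_0(a)$ are called
\emph{dominant}, and $a$ is called \emph{explosive} if $v_0(a)>0$.

Gushchin and K\"uchler \cite{GK} found, for an equation with one point delay,
that an explosive dominant pair $v_0\pm\ii\kappa_0$ leads to periodic local
asymptotic mixed normality (PLAMN). For the uniform kernel, PLAMN with period
$\pi/\kappa_0(a)$ is stated in \cite[Proposition 4.5]{BP1} for every
$a<-\frac{\pi^2}{2}$. That statement rests on \cite[Lemma 1.1]{BP1}, in which
the dominant pair is tacitly taken to be unique. For a general delay measure,
Benke and Pap \cite[Theorem 3.3]{BP2} allow several dominant pairs, and prove
PLAMN under the hypothesis that their frequencies have a common divisor.

We ask whether the period really exists for every $a<-\frac{\pi^2}{2}$. For the
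uniform kernel, a new pair of roots enters the right half-plane whenever $a$
decreases through $-(2k-1)^2\pi^2/2$, $k\in\NN$. It turns out that each pair
overtakes the preceding one exactly once, and that the two are dominant when
this happens (Proposition \ref{switch}). The question thus becomes an
arithmetic one: can the two tied frequencies be commensurable? No genericity
argument is available, because the tie uses up the only parameter. We prove
that they cannot, for any kernel with algebraic heights (Proposition
\ref{nonres}). For these kernels, the common divisor hypothesis of \cite{BP2}
therefore fails whenever it concerns two or more frequencies. The consequences
for the likelihood are given in Section \ref{sec_lim}. In Section \ref{sec_mle}
we show that the ties also govern the risk of the maximum likelihood estimator
at the parameter values between them.

For earlier information on the roots of \eqref{char} with the uniform kernel,
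see Rei{\ss} \cite{Rei} and \cite[Section 1]{BP1}. Our proof places the roots
on a curve, as is done in the theory of large delays; see Wang, Cao, Kurths and
Yanchuk \cite{WCKY}, who also give conditions for two pairs to lie on the
imaginary axis. Arithmetic results on zeros of exponential polynomials often
assume Schanuel's conjecture and algebraic coefficients, as in Fischler and
Rivoal \cite[Section 4]{FR}. Proposition \ref{nonres} is unconditional, and $a$
may be any nonzero real number.

For explosive $a$, let $\ell+1$ be the largest multiplicity of a dominant root.
Write $\Lambda_a^*$ for the set of dominant roots of this multiplicity, and put
\[
 n(a):=\#\Lambda_a^*,\qquad
 c_\lambda:=\frac{(\ell+1)\lambda}{a\,h_a^{(\ell+1)}(\lambda)}\neq0,
 \quad\lambda\in\Lambda_a^* .
\]
Let $x_{0,a}$ be the fundamental solution of the noise-free equation. It
vanishes on $(-\infty,0)$ and has Laplace transform $1/h_a$. Set
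$y_a(t):=\int_{-N}^0x_{0,a}(t+u)\rho(u)\,\dd u$ for $t\in\RR$. We shall use the
following known representation, see \cite[(4.1) and (4.2)]{BP2}.

\begin{Lem}\label{rep}
For $t\geq N$,
\[
 Y(t)=y_a(t)X_0(0)+a\int_{-N}^0\int_u^0y_a(t+u-s)X_0(s)\,\dd s\,\rho(u)\,\dd u
      +\int_0^ty_a(t-s)\,\dd W(s).
\]
If $a$ is explosive, then
$y_a(t)=t^\ell\sum_{\lambda\in\Lambda_a^*}c_\lambda\ee^{\lambda t}
 +\oo(t^\ell\ee^{v_0(a)t})$ as $t\to\infty$.
\end{Lem}

\section{Dominant characteristic roots}

For $v>0$ and $j\in\NN$, let $\omega_j(v)\in((j-\frac12)\pi,j\pi)$ be the unique
solution of $\omega+\arctan(\omega/v)=j\pi$.

\begin{Pro}\label{switch}
For each $k\in\NN$, the system
\begin{equation}\label{tie}
 \sigma=\omega_{2k+1}(v),\qquad\delta=\omega_1(v),\qquad
 v^2+\sigma^2+\delta^2=2\ee^{v}\sqrt{(v^2+\sigma^2)(v^2+\delta^2)}
\end{equation}
has exactly one solution $(v,\sigma,\delta)=(\nu_k,\sigma_k,\delta_k)$ with
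$v>0$. Put
\[
 a_0:=-\frac{\pi^2}{2},\qquad a_k:=-(\nu_k^2+\sigma_k^2+\delta_k^2),\quad k\in\NN .
\]
Then $a_0>a_1>a_2>\cdots$, and, as $k\to\infty$,
\[
 \nu_k=\log(\pi k)-\log\log k+\oo(1),\qquad
 -a_k=\bigl(2k+\tfrac12\bigr)^2\pi^2+\nu_k^2+2\nu_k+\pi^2+\oo(1).
\]
For the uniform kernel, $a$ is explosive if and only if $a\notin[a_0,0]$. The
dominant roots are then simple, and the following holds for $k\in\NN$.
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}
\begin{enumerate}
 \item If $a>0$, then $n(a)=1$.
 \item If $a\in(a_k,a_{k-1})$, then $n(a)=2$, and the dominant roots are
  $v_0(a)\pm\ii\kappa_0(a)$ with $\kappa_0(a)\in((2k-1)\pi,2k\pi)$.
 \item If $a=a_k$, then $n(a)=4$, and the dominant roots are
  $\nu_k\pm\ii(\sigma_k-\delta_k)$ and $\nu_k\pm\ii(\sigma_k+\delta_k)$.
\end{enumerate}
\end{Pro}

We call $a_1,a_2,\dots$ the \emph{switching points}. The following rounded
values are not used in the proofs.
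\[
 \begin{array}{c|c|c|c|c}
  k & a_k & \nu_k & \sigma_k-\delta_k & \sigma_k+\delta_k\\ \hline
  1 & -67.34 & 0.72 & 6.02 & 9.87\\
  2 & -207.66 & 1.13 & 12.15 & 16.29\\
  3 & -426.35 & 1.40 & 18.34 & 22.64
 \end{array}
\]

The next result covers step kernels ($m=2$) as well as commensurate point
delays ($m=1$). The roots in it need not be dominant.

\begin{Pro}\label{nonres}
Let $P$ be any nonconstant polynomial with real algebraic coefficients, and let
$m\in\NN$ and $a\in\RR\setminus\{0\}$. Suppose that $v+\ii\kappa_1$ and
$v+\ii\kappa_2$ both solve
\[
 \lambda^m=aP(\ee^{-\lambda}),
\]
where $v\in\RR\setminus\{0\}$ and $0<\kappa_1<\kappa_2$. Then
$\kappa_1/\kappa_2$ is irrational.
\end{Pro}

\begin{Rem}
The condition $v\neq0$ cannot be dropped: for the heights $(3,1,2)$ and
$a=-\frac{\pi^2}{8}$, both $\ii\pi/2$ and $\ii\pi$ solve \eqref{char}. Nor can
algebraicity be dropped: for $a=1$ and $N=4$, Lagrange interpolation gives real
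heights for which $1\pm\ii$ and $1\pm2\ii$ solve \eqref{char}.
\end{Rem}

Ties persist for arbitrarily large $|a|$ precisely when the kernel gives weight
to the immediate past.

\begin{Pro}\label{dich}
For arbitrary real heights, the set of explosive $a$ with $n(a)\geq4$ is
unbounded if and only if $\rho_0\neq0$.
\end{Pro}

\section{Likelihood ratios and their quadratic approximations}

Denote by $\PP_{a,T}$ the law of $(X(t))_{t\in[-N,T]}$, and by $\cE_T$ the
experiment $\{\PP_{a,T}:a\in\RR\}$. We write $\PP_a$ and $\EE_a$ when the
parameter has to be shown. Put
\[
 M_T:=\int_0^TY(t)\,\dd W(t),\qquad S_T:=\int_0^TY(t)^2\,\dd t .
\]
The measures $\PP_{a,T}$, $a\in\RR$, are equivalent, and under $\PP_a$,
\begin{equation}\label{RN}
 \log\frac{\dd\PP_{a+x,T}}{\dd\PP_{a,T}}(X)=xM_T-\frac{x^2}{2}S_T,\qquad x\in\RR,
\end{equation}
see \cite[Lemma 2.1]{BP2}. For a scalar parameter, \cite[Definition 2.3]{BP1}
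amounts to the following. From now on, $Z$ is a standard normal variable,
independent of all other variables that appear with it.

\begin{Def}\label{def}
The family $(\cE_T)_{T>0}$ is PLAMN at $a$ with period $D>0$ if there are real
numbers $\widetilde r_T$ and random variables $\widetilde\Delta_T$,
$\widetilde J_T$ with two properties. First, for every bounded family
$(h_T)_{T>0}$,
\[
 \log\frac{\dd\PP_{a+\widetilde r_Th_T,T}}{\dd\PP_{a,T}}(X)
 =h_T\widetilde\Delta_T-\frac12h_T^2\widetilde J_T+\oo_{\PP_a}(1)
 \qquad\text{as $T\to\infty$.}
\]
Second, for each $d\in[0,D)$ there is a random variable $\widetilde J(d)$ with
values in $(0,\infty)$ such that
\[
 (\widetilde\Delta_{jD+d},\widetilde J_{jD+d})\distr
 \bigl(Z\widetilde J(d)^{1/2},\widetilde J(d)\bigr)
 \qquad\text{as $j\to\infty$, $j\in\NN$.}
\]
\end{Def}

\section{Local asymptotics in the explosive case}\label{sec_lim}

Let $a$ be explosive, and set
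\[
 r_T:=(1+T)^{-\ell}\ee^{-v_0(a)T},\qquad\Delta_T:=r_TM_T,\qquad J_T:=r_T^2S_T .
\]
For $\Re\lambda>0$, define the complex Gaussian variable
\[
 U_\lambda:=X_0(0)+a\int_{-N}^0\int_u^0\ee^{\lambda(u-s)}X_0(s)\,\dd s\,\rho(u)\,\dd u
 +\int_0^\infty\ee^{-\lambda s}\,\dd W(s).
\]
Let $\TT_a$ be the torus of all
$\theta=(\theta_\lambda)\in(\RR/2\pi\ZZ)^{\Lambda_a^*}$ such that
$\theta_{\overline\lambda}=-\theta_\lambda$, and $\theta_\lambda=0$ for real
$\lambda$. The phase at time $T$ is
$\theta(T):=(T\Im\lambda)_{\lambda\in\Lambda_a^*}$. For $\theta\in\TT_a$, put
\[
 \xi_\theta(s):=\sum_{\lambda\in\Lambda_a^*}c_\lambda U_\lambda
   \ee^{\ii\theta_\lambda}\ee^{-\lambda s},\quad s\in\RR_+,\qquad
 J(\theta):=\int_0^\infty\xi_\theta(s)^2\,\dd s .
\]
We begin with a routine extension of \cite[Theorem 3.3]{BP2} from arithmetic
progressions to arbitrary sequences.

\begin{Pro}\label{limit}
If $a$ is explosive, $T_j\to\infty$ and $\theta(T_j)\to\theta$, then
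\[
 (\Delta_{T_j},J_{T_j})\distr\bigl(Z\sqrt{J(\theta)},J(\theta)\bigr),
\]
and $J(\theta)>0$ almost surely.
\end{Pro}

\begin{Pro}\label{crit}
Suppose that the heights are algebraic and that $a$ is explosive. Then
$(\cE_T)_{T>0}$ is PLAMN at $a$ if and only if $n(a)\leq3$. If $n(a)=1$, every
period is admissible. If $n(a)=2$ or $n(a)=3$, the admissible periods are the
positive integer multiples of $\pi/\kappa$ or $2\pi/\kappa$, respectively,
where $\kappa$ is the positive imaginary part occurring in $\Lambda_a^*$.
\end{Pro}

By Proposition \ref{dich}, every kernel with algebraic heights and
$\rho_0\neq0$ thus has infinitely many explosive parameters at which PLAMN
fails. For the uniform kernel we can list them all.

\begin{Pro}\label{unif}
For the uniform kernel and $a<-\frac{\pi^2}{2}$, the following holds.
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}
\begin{enumerate}
 \item If $a$ is not a switching point, then $(\cE_T)_{T>0}$ is PLAMN at $a$,
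  with smallest period $\pi/\kappa_0(a)$.
 \item If $a$ is a switching point, then $(\cE_T)_{T>0}$ is not PLAMN at $a$.
  The weak limit points of $(\Delta_T,J_T)$ as $T\to\infty$ are exactly the laws
  of $(Z\sqrt{J(\theta)},J(\theta))$, where $\theta$ runs over the whole
  two-dimensional torus $\TT_a$. On an open dense subset of $\TT_a$, the map
  sending $\theta$ to the law of $J(\theta)$ modulo a scale factor is locally
  injective.
\end{enumerate}
\end{Pro}

\begin{Rem}
At a switching point, the limit experiments therefore form a two-dimensional
family even after rescaling. Each of them is still mixed normal. In particular,
$M_T/\sqrt{S_T}\distr Z$ at every explosive parameter.
\end{Rem}

\section{Risk of maximum likelihood estimates}\label{sec_mle}

By \eqref{RN}, the maximum likelihood estimator
$\ha_T=S_T^{-1}\int_0^TY(t)\,\dd X(t)$ satisfies $\ha_T-a=M_T/S_T$. The number
$n(a)$ determines which moments of the normalized error stay bounded.

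\begin{Pro}\label{mom}
Let $a$ be explosive and $p>0$. If $p<n(a)$, then
$\theta\mapsto\EE[J(\theta)^{-p/2}]$ is finite and continuous on $\TT_a$, and
\[
 r_T^{-p}\EE|\ha_T-a|^p=\EE|Z|^p\,\EE\bigl[J(\theta(T))^{-p/2}\bigr]+\oo(1)
 \qquad\text{as $T\to\infty$.}
\]
If $p\geq n(a)$, the left-hand side tends to infinity. In particular, for the
uniform kernel and explosive $a$,
\[
 \EE[(\ha_T-a)^2]=\OO(\ee^{-2v_0(a)T})
 \quad\text{if and only if $a$ is a switching point.}
\]
\end{Pro}

Between the switching points, the risk is larger by a factor of order $T$. Its
leading term does not oscillate, although the limit law of the estimator does.

\begin{Pro}\label{risk}
Consider the uniform kernel, and suppose that $a<-\frac{9\pi^2}{2}$ is not a
switching point. Put $\lambda:=v_0(a)+\ii\kappa_0(a)$. Then
\[
 \lim_{T\to\infty}\frac{\ee^{2v_0(a)T}}{T}\,\EE[(\ha_T-a)^2]
 =K(a)\bigl(v_0(a)-v_1(a)\bigr),
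\]
with
\[
 K(a):=\frac{4a^2v_0(a)^2\,|\lambda^2+2\lambda-a|^2}{\kappa_0(a)^2\,|\lambda|^2}
 \exp\Bigl\{-\frac12m_a^\top\Sigma_a^{-1}m_a\Bigr\},
\]
where $m_a$ and $\Sigma_a$ are the mean and the covariance matrix of
$(\Re U_\lambda,\Im U_\lambda)$.
\end{Pro}

\begin{Rem}
The range $a<-\frac{9\pi^2}{2}$ is the one in which at least two pairs of roots
have positive real part. It contains all switching points, and the limit in
Proposition \ref{risk} tends to zero as $a\to a_k$. If $X_0=0$, the exponential
factor in $K(a)$ equals $1$.
\end{Rem}

\section{Proofs}

We write $\|\cdot\|$ for the norm of $L^2(\RR_+)$. The letter $C$ stands for
constants that do not depend on $T$. We start with three lemmas, the first of
which is purely algebraic.

\begin{Lem}\label{alg}
Let $P$ be a nonconstant polynomial with algebraic coefficients, let $m\in\NN$,
and let $0<n_1<n_2<n_3$ be integers. Suppose that $w,z,t\in\CC\setminus\{0\}$
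satisfy $|z|=1$, $P(w)\neq0$ and
\begin{equation}\label{three}
 P(wz^{n_j})=(1+n_jt)^mP(w),\qquad j=1,2,3 .
\end{equation}
Then $w$, $z$ and $t$ are algebraic.
\end{Lem}

\noindent{\bf Proof.}
Write $P(x)=\sum_{l=0}^dp_lx^l$ with $p_d\neq0$, and put $\FF:=\Qbar(w,z,t)$.
If $x\in\FF$ is transcendental, then $\FF$ carries a non-archimedean absolute
value $|\cdot|_*$ that equals $1$ on $\Qbar\setminus\{0\}$ and satisfies
$|x|_*>1$. Indeed, the absolute value $2^{\deg}$ of $\Qbar(x)$ extends to purely
transcendental extensions by the Gauss norm, and then to finite extensions, see
\cite[Chapter XII]{Lang}. Every such absolute value has the following property.
\begin{itemize}
 \item[$(*)$] Let $s\in\FF$, and let $\zeta_1,\zeta_2$ be algebraic numbers of
  complex modulus $1$. If $|1+n_js-\zeta_j|_*<1$ for $j=1,2$, then
  $\zeta_1=\zeta_2=1$ and $|s|_*<1$.
\end{itemize}
To see this, note that the algebraic numbers $(\zeta_j-1)/n_j$, $j=1,2$, are at
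$|\cdot|_*$-distance less than $1$ from $s$, hence from each other. So they
have a common value $\tau$. The points $1$, $1+n_1\tau$ and $1+n_2\tau$ are
collinear and lie on the unit circle, which forces $\tau=0$.

\emph{Step 1: $z$ is algebraic.} Otherwise, choose $|\cdot|_*$ with $|z|_*>1$.
Put $w_0:=w$ and $w_j:=wz^{n_j}$, so that $|w_0|_*<|w_1|_*<|w_2|_*<|w_3|_*$.

The largest of the numbers $|1+n_jt|_*$, $j=1,2,3$, is attained at least twice.
Indeed, they are all equal if $|t|_*\neq1$. If $|t|_*=1$, none exceeds $1$ and
at most one is smaller than $1$. By \eqref{three}, the largest of the numbers
$|P(w_j)|_*$, $j=1,2,3$, is also attained at least twice. If $|w_3|_*>1$, then
\[
 |P(w_3)|_*=|w_3|_*^d>\max\{1,|w_j|_*\}^d\geq|P(w_j)|_*,\qquad j=1,2,
\]
which is impossible. Thus $|w_j|_*<1$ for $j=0,1,2$. If $l\geq1$ is the order of
the zero of $P-P(0)$ at the origin, it follows that
$|P(w_j)-P(0)|_*=|w_j|_*^l$ for $j=0,1,2$.

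If $P(0)=0$, then \eqref{three} gives $1<|1+n_1t|_*<|1+n_2t|_*$. The first
inequality implies $|t|_*>1$, and then the second one is false.

If $P(0)\neq0$, then $|P(w)|_*=1$, and \eqref{three} gives
\begin{equation}\label{small}
 |(1+n_jt)^m-1|_*=|P(w_j)-P(w_0)|_*=|w_j|_*^l<1,\qquad j=1,2 .
\end{equation}
Factoring $x^m-1$, we find roots of unity $\zeta_j$ with
$|1+n_jt-\zeta_j|_*<1$. By $(*)$, $|t|_*<1$. The left-hand side of
\eqref{small} then equals $|t|_*$ for both values of $j$, contradicting
$|w_1|_*<|w_2|_*$.

\emph{Step 2: $w$ is algebraic.} Otherwise, choose $|\cdot|_*$ with $|w|_*>1$.
In this step, $j\in\{1,2\}$. Since $z$ is algebraic, \eqref{three} yields
$|(1+n_jt)^m-z^{n_jd}|_*<1$. The $m$-th roots of $z^{n_jd}$ are algebraic and
have complex modulus $1$, so factoring and $(*)$ give $|t|_*<1$. Hence, with
some $|\varepsilon_j|_*<1$,
\[
 \sum_{l=0}^dp_l(z^{n_jl}-1)w^l=P(wz^{n_j})-P(w)=mn_jt(1+\varepsilon_j)P(w)\neq0 .
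\]
Let $l$ now be the largest index such that $p_l(z^{n_jl}-1)\neq0$ for at least
one $j$, and put $s:=mtP(w)/(p_lw^l)$. Dividing by $p_lw^l$, we obtain
\[
 |n_js(1+\varepsilon_j)-(z^{n_jl}-1)|_*<1 .
\]
This implies first $|s|_*\leq1$, and then $|1+n_js-z^{n_jl}|_*<1$. By $(*)$,
$z^{n_1l}=z^{n_2l}=1$, contrary to the choice of $l$.

Finally, $t$ is algebraic by \eqref{three}.
\proofend

In the next two lemmas, $a$ is explosive. Let $\cH_a\subset L^2(\RR_+)$ be the
space of real-valued linear combinations of the functions
$s\mapsto\ee^{-\lambda s}$, $\lambda\in\Lambda_a^*$. It is a Euclidean space of
dimension $n(a)$. Define the reversed path $Y_T$ by $Y_T(s):=r_TY(T-s)$ for
$s\in[0,T]$ and $Y_T(s):=0$ for $s>T$. Then $J_T=\|Y_T\|^2$.

\begin{Lem}\label{approx}
We have $\EE\|Y_T-\xi_{\theta(T)}\|^2\to0$ as $T\to\infty$.
\end{Lem}

\noindent{\bf Proof.}
Write $v:=v_0(a)$. By Lemma \ref{rep}, for every $x\geq0$,
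\[
 |r_Ty_a(T-x)|\leq C\ee^{-vx},\qquad
 r_Ty_a(T-x)-\sum_{\lambda\in\Lambda_a^*}c_\lambda\ee^{\ii T\Im\lambda}\ee^{-\lambda x}\to0 .
\]
Insert this into the representation of $Y(T-s)$. The It\^o isometry and
dominated convergence give $\EE[(Y_T(s)-\xi_{\theta(T)}(s))^2]\to0$ for each
fixed $s$. Since $\EE[Y(t)^2]$ is bounded on $[0,N]$, the same expectation is at
most $C\ee^{-2vs}$ for all $s$ and $T$. It remains to integrate over $s$.
\proofend

\begin{Lem}\label{hankel}
For $\theta\in\TT_a$, consider the matrix
$\Gamma_\theta:=\bigl(c_\lambda\ee^{\ii\theta_\lambda}/(\lambda+\mu)\bigr)_{\lambda,\mu\in\Lambda_a^*}$.
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}
\begin{enumerate}
 \item The number $\det\Gamma_\theta$ is nonzero and independent of $\theta$.
  The Gaussian vector $\xi_\theta\in\cH_a$ is nondegenerate, its covariance
  operator is similar to $\Gamma_\theta^2$, and its density at the origin does
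  not depend on $\theta$.
 \item If $J(\theta)\distre cJ(\theta')$ for some $c>0$, then $c=1$, and
  $\Gamma_\theta^2$ and $\Gamma_{\theta'}^2$ have the same characteristic
  polynomial.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
(i) We have $\prod_\lambda\ee^{\ii\theta_\lambda}=1$, and the Cauchy matrix
$(1/(\lambda+\mu))$ is invertible. This proves the first claim. With
$\varphi(x):=\sum_\lambda c_\lambda\ee^{\ii\theta_\lambda}\ee^{-\lambda x}$,
\[
 \xi_\theta(s)-\EE\xi_\theta(s)=\int_0^\infty\varphi(s+t)\,\dd W(t).
\]
So the covariance operator is the square of the symmetric operator with kernel
$\varphi(s+t)$. The matrix of the latter in the basis $(\ee^{-\lambda\,\cdot})$
of the complexification of $\cH_a$ is $\Gamma_\theta$. Moreover, $\xi_\theta$ is
the image of $\xi_0$ under a linear map of $\cH_a$ with determinant $1$, which
proves the last claim.

(ii) Let $\beta_j>0$ be the eigenvalues of the covariance operator, and let
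$b_j$ be the coordinates of $\EE\xi_\theta$ in an orthonormal eigenbasis. Then
\[
 -2\frac{\dd}{\dd x}\log\EE\bigl[\ee^{-xJ(\theta)/2}\bigr]
 =\sum_{j=1}^{n(a)}\Bigl(\frac{\beta_j}{1+x\beta_j}+\frac{b_j^2}{(1+x\beta_j)^2}\Bigr),
 \qquad x>0 .
\]
The residue of this rational function at $-1/\beta$ is the multiplicity of
$\beta$ as an eigenvalue. Hence the law of $J(\theta)$ determines the
eigenvalues, and $\Gamma_\theta^2$ and $c\Gamma_{\theta'}^2$ have the same
characteristic polynomial. Comparing determinants gives $c=1$.
\proofend

\noindent{\bf Proof of Proposition \ref{switch}.}
For $a>0$, the function $h_a$ has positive derivative on $\RR$ and a positive
zero $v$. Any root with $\Re\lambda\geq v$ satisfies
$|\lambda|\leq a\int_{-1}^0\ee^{vu}\,\dd u=v$, so it equals $v$. This proves
(i). The value $a=0$ is not explosive. From now on, let $b:=-a>0$. Equation
\eqref{char} becomes $\ee^{-\lambda}=1+\lambda^2/b$, and it has no positive real
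solution.

\emph{Step 1: the roots in the open first quadrant $\cQ$.} For $\lambda\in\cQ$,
the number $1+\lambda^2/b$ lies in the upper half-plane. With the principal
logarithm, put
\[
 G(\lambda):=\lambda+\log\Bigl(1+\frac{\lambda^2}{b}\Bigr),\qquad\text{so that}\qquad
 G'(\lambda)=1+\frac1{\lambda-\ii\sqrt b}+\frac1{\lambda+\ii\sqrt b}.
\]
Since $\Re G'>1$ and $\cQ$ is convex, $G$ is injective. The roots in $\cQ$ are
the solutions of $G(\lambda)=2\pi\ii k$ with $k\in\NN$. Hence for each $k$ there
is at most one such root $\lambda_k(b)$. It is simple, and
$\Im\lambda_k(b)\in((2k-1)\pi,2k\pi)$.

For fixed $\kappa>0$, the function $v\mapsto\Re G(v+\ii\kappa)$ increases from
$\log|1-\kappa^2/b|\in[-\infty,\infty)$ to $\infty$, with slope greater than
$1$. Thus $\{\Re G=0\}$ is the graph $v=V(\kappa)$ of a continuous positive
function on $(0,\sqrt{2b})$, and $V$ tends to $0$ at both ends. Along this
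graph, $\Im G$ is continuous and injective, with limits $0$ and $\sqrt{2b}+\pi$
at the ends. Consequently,
\begin{equation}\label{birth}
 \text{$\lambda_k(b)$ exists if and only if $b>(2k-1)^2\pi^2/2$.}
\end{equation}
This identifies the explosive parameters.

Put $u_k(b):=\Re\lambda_k(b)$ if $\lambda_k(b)$ exists, and $u_k(b):=0$
otherwise. Above the threshold in \eqref{birth}, $u_k$ is continuous by the
implicit function theorem. It is also continuous at the threshold. Indeed,
$|\lambda_k(b)|^2\leq2b$, and a limit point with positive real part would
contradict \eqref{birth}.

\emph{Step 2: unimodality.} The equation $\Re G(v+\ii\kappa)=0$ is equivalent to
\begin{equation}\label{quartic}
 \kappa^4-2(b-v^2)\kappa^2+(v^2+b)^2-b^2\ee^{-2v}=0 .
\end{equation}
So $V$ takes each value at most twice. It follows that
$V(y)>\min\{V(x),V(z)\}$ whenever $x<y<z$, for otherwise the value $V(y)$ would
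also be taken in $(0,x]$ and in $[z,\sqrt{2b})$. For $b>\pi^2/2$, the maximum of
$u_k(b)$ over $k$ is therefore attained at one index or at two consecutive
indices. Conversely, if $u_k(b)=u_{k+1}(b)>0$, then this value is the maximum.

\emph{Step 3: the equations of a tie.} Suppose that $u_k(b)=u_{k+1}(b)=v>0$, and
write the two roots as $\lambda_\pm=v+\ii(\sigma\pm\delta)$ with
$0<\delta<\sigma$. The sum of the roots of \eqref{quartic}, as a quadratic in
$\kappa^2$, gives $b=v^2+\sigma^2+\delta^2$. Under this relation,
\[
 \lambda_\pm^2+b=2(v+\ii\sigma)(v\pm\ii\delta).
\]
Hence $\Re G(\lambda_\pm)=0$ is the last equation of \eqref{tie}, and
\[
 \Im G(\lambda_\pm)=\Bigl(\sigma+\arctan\frac\sigma v\Bigr)
   \pm\Bigl(\delta+\arctan\frac\delta v\Bigr).
\]
The conditions $\Im G(\lambda_-)=2k\pi$ and $\Im G(\lambda_+)=(2k+2)\pi$ are
thus the first two equations of \eqref{tie}. Conversely, the same identities
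show that any solution of \eqref{tie} gives $u_k(b)=u_{k+1}(b)=v$ at
$b=v^2+\sigma^2+\delta^2$.

\emph{Step 4: solving \eqref{tie}.} With $\sigma=\omega_{2k+1}(v)$ and
$\delta=\omega_1(v)$, we look for the zeros of
\[
 \Phi_k(v):=v+\log2+\tfrac12\log(v^2+\sigma^2)+\tfrac12\log(v^2+\delta^2)
   -\log(v^2+\sigma^2+\delta^2).
\]
Implicit differentiation gives
$\omega_j\omega_j'=\omega_j^2/(v^2+v+\omega_j^2)\in(0,1)$. Since
$\sigma>5\pi/2$,
\[
 \Phi_k'(v)>1-\frac{2(v+2)}{v^2+\sigma^2}>0 .
\]
At $v=0+$ we have $\Phi_k=\log(2\sigma\delta/(\sigma^2+\delta^2))<0$, and
$\Phi_k(v)\to\infty$ as $v\to\infty$. So $\Phi_k$ has a unique zero $\nu_k$. For
fixed $v$ and $\delta$, the expression defining $\Phi_k$ is strictly decreasing
in $\sigma>\delta$. Hence $\Phi_{k+1}<\Phi_k$ and $\nu_{k+1}>\nu_k$. As
$\omega_j(v)$ increases in both $j$ and $v$, we get $a_{k+1}<a_k$. Also
$a_1<-25\pi^2/4<a_0$, and $a_k\to-\infty$.

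Steps 2 and 3 now give (iii). They also show that the maximizing index is unique
for $a\in(a_k,a_{k-1})$. By continuity it is constant on this interval. If
$k\geq2$, passing to the two endpoints shows that it belongs to
$\{k-1,k\}\cap\{k,k+1\}$. If $k=1$, it equals $1$ by \eqref{birth}. This proves
(ii).

\emph{Step 5: asymptotics.} We have $\sigma_k\sim2\pi k$ and $\delta_k<\pi$, so
\eqref{tie} gives
$2\ee^{\nu_k}(\nu_k^2+\delta_k^2)^{1/2}\sim(\nu_k^2+\sigma_k^2)^{1/2}$. Hence
$\nu_k\to\infty$, $\nu_k=\oo(\sigma_k)$ and $\nu_k\ee^{\nu_k}\sim\pi k$, which
yields the expansion of $\nu_k$. Furthermore, $\delta_k\to\pi$. Finally,
$\sigma_k=(2k+\frac12)\pi+\arctan(\nu_k/\sigma_k)$ implies
$\sigma_k^2=(2k+\frac12)^2\pi^2+2\nu_k+\oo(1)$.
\proofend

\noindent{\bf Proof of Proposition \ref{nonres}.}
We use the Gelfond--Schneider theorem in the following form, see
\cite[Chapter 2]{Baker}: if $x\in\CC\setminus\{0\}$, and $t$ is algebraic but
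not rational, then $\ee^x$ and $\ee^{tx}$ are not both algebraic.

Suppose that $\kappa_1=p\kappa$ and $\kappa_2=q\kappa$, with $\kappa>0$ and
integers $0<p<q$. Put $\lambda:=v-\ii q\kappa$ and
$(n_1,n_2,n_3):=(q-p,q+p,2q)$. The equation has real coefficients, so $\lambda$
and the three numbers $\lambda+\ii n_j\kappa$ all solve it. Dividing the
corresponding equations eliminates $a$ and gives \eqref{three} with
\[
 w:=\ee^{-\lambda},\qquad z:=\ee^{-\ii\kappa},\qquad t:=\frac{\ii\kappa}{\lambda},
\]
where $P(w)=\lambda^m/a\neq0$. By Lemma \ref{alg}, $w$, $z$ and $t$ are
algebraic. But $t$ is not real, because $v\neq0$. This contradicts the
Gelfond--Schneider theorem with $x=-\lambda$.
\proofend

\noindent{\bf Proof of Proposition \ref{dich}.}
Let $q$ be the smallest index with $\rho_q\neq0$, and put $\alpha:=a\rho_q$.
Then \eqref{char} reads
\begin{equation}\label{normal}
 \lambda^2\ee^{q\lambda}=\alpha P_1(\ee^{-\lambda}),
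\end{equation}
where $P_1$ is a real polynomial with $P_1(0)=1$ and $P_1(1)=0$.

Suppose first that $q=0$, and let $\alpha\to-\infty$. Fix $x>0$ so large that
$\tau:=P_1(\ee^{-x})>0$, and put $j:=\lfloor\sqrt{|\alpha|\tau}/(2\pi)\rfloor$.
Locally uniformly in $\zeta\in\CC$,
\[
 P_1(\ee^{-\zeta})-\frac{(2\pi\ii j+\zeta)^2}{\alpha}\to P_1(\ee^{-\zeta})-\tau .
\]
The limit is nonconstant and vanishes at $x$. By Hurwitz's theorem,
$\liminf v_0(a)\geq x$, and so $v_0(a)\to\infty$. Dominant roots therefore
satisfy $\lambda^2/\alpha\to1$, whence $|\Im\lambda|\to\infty$.

Dominant roots are simple for large $|\alpha|$. Indeed, a multiple one also
satisfies $2\lambda=-\alpha wP_1'(w)$ with $w=\ee^{-\lambda}\to0$. If $l$ is the
order of the zero of $P_1-1$ at the origin, this gives
\[
 \lambda+\frac{|\alpha|}{\lambda}=\frac{\alpha(P_1(w)-1)}{\lambda}
 =-\frac{2(P_1(w)-1)}{wP_1'(w)}\to-\frac2l,
\]
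although the left-hand side has positive real part.

If $n(a)\leq3$ held for all sufficiently negative $\alpha$, there would then be
exactly one dominant root in the upper half-plane. The roots in the right
half-plane are bounded locally uniformly in $a$, so by Hurwitz's theorem this
root would depend continuously on $a$. Its imaginary part tends to infinity, so
it would at some point be a positive multiple of $\pi$. At that point the
right-hand side of \eqref{normal} is real and the left-hand side is not. Hence
the set in question is unbounded.

Now suppose that $q\geq1$, and let $|\alpha|\to\infty$ with a fixed sign. Define
$x>0$ by $x^2\ee^{qx}=|\alpha|$. After we substitute $\lambda=x+\zeta$ and divide
by $|\alpha|$, the difference of the two sides of \eqref{normal} converges
locally uniformly to $\ee^{q\zeta}-\operatorname{sgn}\alpha$. Hurwitz's theorem
gives $v:=v_0(a)\geq x-\oo(1)$. A dominant root $v+\ii\kappa$ thus satisfies
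\[
 v^2+\kappa^2=x^2\ee^{q(x-v)}(1+\oo(1))\leq v^2(1+\oo(1)),
\]
so $|\kappa|\leq v$ eventually. By \eqref{normal}, the function
\[
 \kappa\mapsto\log(v^2+\kappa^2)-\log|P_1(\ee^{-v-\ii\kappa})|
\]
has the same value at all dominant roots. Its second term is even in $\kappa$
and has second derivative $\OO(\ee^{-v})$, uniformly in $\kappa$. On $(0,v]$ the
derivative of the function is therefore at least
$\kappa(v^{-2}-C\ee^{-v})$, which is positive for large $v$. So there is only
one dominant root with $\kappa\geq0$, and $n(a)\leq2$ for large $|a|$.
\proofend

\noindent{\bf Proof of Proposition \ref{limit}.}
Let $\eta_T(s):=\EE[\xi_{\theta(T)}(s)\mid\cF_{T/2}]$ for $s\leq T/2$, and
$\eta_T(s):=0$ otherwise. Since $\EE[U_\lambda\mid\cF_{T/2}]\to U_\lambda$ in
mean square, we have $\EE\|\eta_T-\xi_{\theta(T)}\|^2\to0$. Put
$\Delta_T':=\int_{T/2}^T\eta_T(T-t)\,\dd W(t)$. By Lemma \ref{approx} and the
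It\^o isometry,
\[
 \EE[(\Delta_T-\Delta_T')^2]=\EE\|Y_T-\eta_T\|^2\to0,\qquad
 \EE\bigl|J_T-\|\eta_T\|^2\bigr|\to0 .
\]
Given $\cF_{T/2}$, the variable $\Delta_T'$ is centred normal with variance
$\|\eta_T\|^2$. Hence $(\Delta_T',\|\eta_T\|^2)$ has the law of
$(Z\|\eta_T\|,\|\eta_T\|^2)$. Finally, $\|\eta_{T_j}\|^2\to J(\theta)$ in
probability, and $J(\theta)>0$ almost surely by Lemma \ref{hankel}(i).
\proofend

\noindent{\bf Proof of Proposition \ref{crit}.}
If $n(a)\leq3$ and $D$ is one of the listed periods, then
$\xi_{\theta(T+D)}=\pm\xi_{\theta(T)}$ for all $T$. PLAMN with period $D$ follows
from \eqref{RN} and Proposition \ref{limit}.

Conversely, suppose that $n(a)\geq2$ and that Definition \ref{def} holds with
some $D$ and $\widetilde r_T$. Adding the expansions for $h_T=1$ and $h_T=-1$,
and comparing with \eqref{RN}, we get
\[
 \widetilde J_T=(\widetilde r_T/r_T)^2J_T+\oo_{\PP_a}(1).
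\]
As $\TT_a$ is a compact group, there are integers $k_j\to\infty$ with
$\theta(k_jD)\to0$. Fix $d\in[0,D)$. Along $T=k_jD+d$ and along
$T=(k_j+1)D+d$, the variable $J_T$ converges in law to $J(\theta(d))$ and to
$J(\theta(d+D))$, respectively. Along both sequences, $\widetilde J_T$ converges
in law to $\widetilde J(d)$. All these limits take values in $(0,\infty)$, so
$(\widetilde r_T/r_T)^2$ is eventually bounded away from $0$ and $\infty$ along
both sequences. Passing to subsequences, we obtain
$J(\theta(d))\distre cJ(\theta(d+D))$ for some $c>0$.

By Lemma \ref{hankel}(ii), the trigonometric sum
\begin{equation}\label{trace}
 f(t):=\tr\Gamma_{\theta(t)}^2
 =\sum_{\lambda,\mu\in\Lambda_a^*}\frac{c_\lambda c_\mu}{(\lambda+\mu)^2}\,
   \ee^{\ii t\Im(\lambda+\mu)}
\end{equation}
satisfies $f(d+D)=f(d)$ on $[0,D)$, and hence on $\RR$ by analyticity. Let
$\kappa>\kappa'$ be the two largest imaginary parts in $\Lambda_a^*$. In
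\eqref{trace}, the frequency $2\kappa$ arises from a single term, and
$\kappa+\kappa'$ arises from exactly two equal terms. Neither coefficient
vanishes, so
\[
 2\kappa D\in2\pi\ZZ,\qquad(\kappa+\kappa')D\in2\pi\ZZ .
\]
If $n(a)=2$ or $n(a)=3$, then $\kappa'=-\kappa$ or $\kappa'=0$, respectively,
and $D$ is one of the listed periods. If $n(a)\geq4$, then $\kappa'>0$ and
$\kappa'/\kappa$ is rational, which contradicts Proposition \ref{nonres}.
\proofend

\noindent{\bf Proof of Proposition \ref{unif}.}
The claims about PLAMN follow from Propositions \ref{switch} and \ref{crit}. Let
$a$ be a switching point, and let $\lambda,\mu$ be its two dominant roots in
$\cQ$. By Proposition \ref{nonres} and Kronecker's theorem,
$\{\theta(T):T\geq T_0\}$ is dense in $\TT_a$ for every $T_0$. Together with
Proposition \ref{limit} and the compactness of $\TT_a$, this identifies the
limit points.

Let $f_1(\theta)$ and $f_2(\theta)$ be the first two elementary symmetric
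functions of the eigenvalues of $\Gamma_\theta^2$. By Lemma \ref{hankel}, they
are real and are determined by the law of $J(\theta)$ modulo scale. They are
Laurent polynomials in $z_1:=\ee^{\ii\theta_\lambda}$ and
$z_2:=\ee^{\ii\theta_\mu}$. As in \eqref{trace}, the part of $f_1$ of highest
total degree is $A_1z_1^2+A_2z_1z_2+A_3z_2^2$, with $A_1A_2A_3\neq0$. By the
Cauchy--Binet formula, that of $f_2$ is $Bz_1^2z_2^2$, where
\[
 B=c_\lambda^2c_\mu^2\Bigl(\frac1{4\lambda\mu}-\frac1{(\lambda+\mu)^2}\Bigr)^2\neq0 .
\]
The Jacobian determinant of $(f_1,f_2)$ with respect to
$(\theta_\lambda,\theta_\mu)$ thus has highest part
$-4Bz_1^2z_2^2(A_1z_1^2-A_3z_2^2)$. So it is nonzero on an open dense set, and
$(f_1,f_2)$ is locally injective there.
\proofend

\noindent{\bf Proof of Proposition \ref{mom}.}
Write $n:=n(a)$. By Lemmas \ref{approx} and \ref{hankel}(i), the orthogonal
projection of $Y_T$ onto $\cH_a$ is a Gaussian vector whose covariance
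determinant has a positive limit. Its density is therefore bounded, uniformly
for large $T$, and
\[
 \PP(J_T\leq\varepsilon)\leq C\varepsilon^{n/2},\qquad\varepsilon>0 .
\]
For $x>0$, the variables $\exp\{\pm x\Delta_T-x^2J_T/2\}$ have mean $1$. On the
event $\{|\Delta_T|>xJ_T,\ J_T>\varepsilon\}$, one of them exceeds
$\ee^{x^2\varepsilon/2}$. With $\varepsilon:=2nx^{-2}\log x$, we obtain
\[
 \PP(|\Delta_T/J_T|>x)\leq C\varepsilon^{n/2}+2\ee^{-x^2\varepsilon/2}
 \leq Cx^{-n}(\log x)^{n/2},\qquad x\geq2 .
\]
If $p<n$, the variables $|\Delta_T/J_T|^p=r_T^{-p}|\ha_T-a|^p$ are thus uniformly
integrable for large $T$. By compactness, $J(\theta)\geq c\|\xi_0\|^2$ with a
constant $c>0$, so $\EE[J(\theta)^{-p/2}]$ is finite and continuous in $\theta$.
Every sequence $T_j\to\infty$ has a subsequence with convergent phases, and
Proposition \ref{limit} gives the asserted formula.

If $p\geq n$, then $\EE[J(\theta)^{-p/2}]=\infty$, because $\xi_\theta$ has a
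continuous density that is positive at the origin. Fatou's lemma along the same
subsequences gives divergence. The last claim follows from Proposition
\ref{switch} with $p=2$.
\proofend

\noindent{\bf Proof of Proposition \ref{risk}.}
We reduce the risk to the law of $S_T$ at nearby parameters, an idea that also
underlies the formulas for the bias and the mean squared error in Liptser and
Shiryaev \cite[Chapter 17]{LS}.

Write $v:=v_0(a)$, $v_1:=v_1(a)$ and $K:=K(a)$. By \eqref{birth} and Proposition
\ref{switch}, we have $0<v_1<v$. Choose $\gamma\in(0,v_1)$ such that no root has
real part in $[\gamma,v_1)$. The roots with real part at least $\gamma$ are
simple and nonreal. For $a'$ near $a$, the roots of $h_{a'}$ in the same
half-plane are their analytic continuations. So if $|a'-a|\leq1/T$, they differ
from the roots at $a$ by $\OO(1/T)$.

In Steps 1--3 we work under $\PP_{a'}$ with $|a'-a|\leq1/T$ and $T$ large. The
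index $\mu$ runs over these roots of $h_{a'}$, and all constants are uniform in
$a'$.

\emph{Step 1: a decomposition.} The Laplace transform of $y_{a'}$ is
\[
 \frac{1-\ee^{-z}}{z^2-a'(1-\ee^{-z})},\qquad\text{with residue}\quad
 c_\mu=\frac{\mu^2}{a'(\mu^2+2\mu-a')}\quad\text{at $z=\mu$.}
\]
It is $\OO(|z|^{-2})$ as $z\to\infty$ in $\{\Re z\geq\gamma\}$. Moving the
inversion contour to $\Re z=\gamma$ gives
$|y_{a'}(t)-\sum_\mu c_\mu\ee^{\mu t}|\leq C\ee^{\gamma t}$ for all $t\in\RR$.
With the convention $Y(t)=0$ for $t<0$, it follows that
\[
 \EE_{a'}\Bigl|Y(t)-\sum_\mu c_\mu U_\mu\ee^{\mu t}\Bigr|^2\leq C\ee^{2\gamma t},
 \qquad t\in\RR .
\]
For $t\geq1$, this is a consequence of Lemma \ref{rep} and the It\^o isometry.
For $t\leq1$, each term obeys the bound separately. After integration,
\begin{equation}\label{dec}
 \EE_{a'}\Bigl\|Y(T-\cdot)-\sum_\mu c_\mu U_\mu\ee^{\mu T}\ee^{-\mu\,\cdot}\Bigr\|^2
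 \leq C\ee^{2\gamma T}.
\end{equation}

\emph{Step 2: small ball bounds.} Choose $g_\mu$ in the span of the functions
$\ee^{-\mu'\,\cdot}$ so that $\int_0^\infty g_\mu(x)\ee^{-\mu'x}\,\dd x$ equals
$1$ for $\mu'=\mu$ and $0$ for the other roots $\mu'$. By \eqref{dec}, the
variables
\[
 \zeta_\mu:=c_\mu^{-1}\ee^{-\mu T}\int_0^\infty g_\mu(x)Y(T-x)\,\dd x
\]
satisfy $\EE_{a'}|\zeta_\mu-U_\mu|^2\to0$. The real and imaginary parts of the
$U_\mu$ with $\Im\mu>0$ form a nondegenerate Gaussian vector, because
exponentials are linearly independent. Hence $(\zeta_\mu)_{\Im\mu>0}$ is Gaussian
with a uniformly nondegenerate covariance. On $\{S_T\leq s\}$ we have
$|\zeta_\mu|\leq C\sqrt s\,\ee^{-T\Re\mu}$. Using one or two of these complex
coordinates, we get
\begin{equation}\label{sb1}
 \PP_{a'}(S_T\leq s)\leq C\min\bigl\{1,\ s\ee^{-2vT},\ s^2\ee^{-2(v+v_1)T}\bigr\},
 \qquad s>0 .
\end{equation}

\emph{Step 3: small ball asymptotics.} Let $a'$ and $s$ depend on $T$ in such a
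way that $T(a'-a)\to0$, $s\ee^{-2vT}\to0$ and $s\ee^{-2v_1T}\to\infty$. We claim
that
\begin{equation}\label{sb2}
 \PP_{a'}(S_T\leq s)\sim\frac K2\,s\ee^{-2vT}.
\end{equation}
Put $\varepsilon:=s\ee^{-2v_0(a')T}\sim s\ee^{-2vT}$. Form $Y_T$ at the
parameter $a'$, and write $Y_T=\eta+\eta^\perp$, where $\eta$ is the orthogonal
projection onto the plane $\cH_{a'}$. By \eqref{dec},
\[
 \EE_{a'}\|\eta-\xi_{\theta(T)}\|^2+\EE_{a'}\|\eta^\perp\|^2
 \leq C\ee^{-2(v-v_1)T}=\oo(\varepsilon).
\]
So $\eta$ has bounded mean and uniformly nondegenerate covariance. By Lemma
\ref{hankel}(i) and continuity in $a'$, its density $p_T$ converges, uniformly
on $\{\|x\|^2\leq\varepsilon\}$, to the value
\[
 \frac{\exp\{-\frac12m_a^\top\Sigma_a^{-1}m_a\}}{2\pi|\det\Gamma_0|}=\frac K{2\pi},
 \qquad\text{since}\quad
 |\det\Gamma_0|=|c_\lambda|^2\Bigl(\frac1{4v^2}-\frac1{4|\lambda|^2}\Bigr)
 \quad\text{at $a$.}
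\]
The conditional mean of $\eta^\perp$ given $\eta=x$ is affine in $x$, and its
conditional covariance is constant. Hence
$\EE_{a'}[\|\eta^\perp\|^2\mid\eta=x]\leq C\EE_{a'}\|\eta^\perp\|^2=\oo(\varepsilon)$
for $\|x\|\leq1$. By Markov's inequality,
\[
 \PP_{a'}(S_T\leq s)=\int_{\|x\|^2\leq\varepsilon}
 \PP_{a'}\bigl(\|\eta^\perp\|^2\leq\varepsilon-\|x\|^2\bigm|\eta=x\bigr)\,p_T(x)\,\dd x
 \sim\frac K{2\pi}\,\pi\varepsilon,
\]
which is \eqref{sb2}.

\emph{Step 4: summation over the size of $S_T$.} We have
\[
 \ee^{2vT}\EE_a[(\ha_T-a)^2]=\sum_{j\in\ZZ}B_j,\qquad
 B_j:=\ee^{2vT}\EE_a\Bigl[\frac{M_T^2}{S_T^2};\ \ee^j<S_T\leq\ee^{j+1}\Bigr].
\]
Write $s:=\ee^j$. By \eqref{RN}, for $h\in\RR$ and measurable $F\geq0$,
\begin{equation}\label{tilt}
 \EE_a\bigl[F(S_T/s)\,\ee^{hM_T/\sqrt s}\bigr]
 =\EE_{a+h/\sqrt s}\bigl[F(S_T/s)\,\ee^{h^2S_T/(2s)}\bigr].
\end{equation}

First let $j=j(T)$ lie in $I_T:=[2v_1T+\sqrt T,\ 2vT-\sqrt T]$. Define a finite
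measure on $\RR$ by
\[
 \chi_T(A):=\frac{\ee^{2vT}}s\,
 \EE_a\Bigl[\frac{s^2}{S_T^2};\ 1<\frac{S_T}s\leq\ee,\ \frac{M_T}{\sqrt s}\in A\Bigr],
 \qquad\text{so that}\quad B_j=\int x^2\,\chi_T(\dd x).
\]
For fixed $h$, we may apply \eqref{sb2} with $a'=a+h/\sqrt s$. It shows that the
measures $\ee^{2vT}s^{-1}\PP_{a'}(S_T/s\in\cdot)$, restricted to $(1,\ee]$,
converge weakly to $K/2$ times Lebesgue measure. By \eqref{tilt},
\[
 \int\ee^{hx}\,\chi_T(\dd x)\to\frac K2\int_1^{\ee}u^{-2}\ee^{h^2u/2}\,\dd u,
 \qquad h\in\RR .
\]
Convergence of Laplace transforms on $\RR$ implies convergence of moments, so
$B_j\to\frac K2\int_1^{\ee}u^{-1}\,\dd u=\frac K2$. Since $j(T)$ was arbitrary,
the convergence is uniform over $j\in I_T$, and
\[
 \sum_{j\in I_T}B_j=K(v-v_1)T+\oo(T).
\]

Next, let $s\geq T^2$. We use $x^2\leq\ee^x+\ee^{-x}$, then \eqref{tilt} with
$h=\pm1$, and then \eqref{sb1}. This gives
\[
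 B_j\leq\frac{C\ee^{2vT}}s\max_\pm\PP_{a\pm1/\sqrt s}(S_T\leq\ee s)
 \leq C\min\bigl\{\ee^{2vT-j},\ 1,\ \ee^{j-2v_1T}\bigr\}.
\]
So the indices $j\notin I_T$ with $\ee^j\geq T^2$ contribute $\OO(\sqrt T)$.

Finally, choose $p>2$ with $(1-1/p)(v+v_1)>v$. Stopping $M$ when its quadratic
variation exceeds $\ee s$, and applying the Burkholder--Davis--Gundy inequality,
we get $\EE_a[|M_T|^{2p};\,S_T\leq\ee s]\leq Cs^p$. H\"older's inequality and
\eqref{sb1} yield
\[
 B_j\leq C\ee^{2vT}s^{-1}\bigl(s^2\ee^{-2(v+v_1)T}\bigr)^{1-1/p}.
\]
The sum over $\ee^j<T^2$ is thus at most
$CT^2\ee^{2vT-2(1-1/p)(v+v_1)T}$, which tends to zero. Adding the three
contributions completes the proof.
\proofend

\end{document}
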